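# Fat-Shattering and the Error of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

We determine, up to absolute constants, the worst-case expected error of the hard-margin support vector machine in terms of the fat-shattering dimension of the affine functions on its domain. Let $n$ independent examples, separable with margin $\gamma$, come from a subset of Hilbert space of radius at most $R$ and fat-shattering dimension at most $d$ at scale $\gamma$, where $10\le d\le\min(n,R^2/\gamma^2)$. The worst-case expected error has order $(d/n)\min\{\log(en/d),\ \log\log(e^e+R^2/(d\gamma^2))\}$. The best possible order is $d/n$, so maximizing the margin is not an optimal learning rule for every kernel. We also show that the order $d/n$ is attained on every domain once each example is assigned its own random margin.

The fat-shattering dimension of Kearns and Schapire [9] entered the theory of support vector machines through the work of Shawe-Taylor, Bartlett, Williamson and Anthony [14]. Using the covering lemma of Alon, Ben-David, Cesa-Bianchi and Haussler [2], they showed that a classifier which separates $n$ independent examples with margin $\gamma$ has error $O(d\log^2 n/n)$, where $d$ is the fat-shattering dimension at a scale proportional to $\gamma$. The entropy bound of Rudelson and Vershynin [11] lowers the exponent $2$ to $1+\varepsilon$, at the price of a finer scale. Hush and Scovel [8] computed the dimension exactly for affine functions with a free constant term on a ball of radius $R$ in an inner-product space $H$. It is essentially $\min(R^2/\gamma^2,\dim H)+1$. No learning rule can guarantee an error of smaller order than $d/n$, so one would like to know how much of the logarithmic factor is really incurred by the machine.

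On a ball none of it is. The leave-one-out bounds of Vapnik [16] and Vapnik and Chapelle [17] give expected error $O(\min(R^2/\gamma^2,\dim H+1)/n)$. Sharp high-probability forms are due to Bousquet, Hanneke, Moran and Zhivotovskiy [4] for the dimension bound, and to Hanneke and Kontorovich [7] for the margin bound without a constant term. However, the image of the feature map of a kernel is seldom a ball, and its fat-shattering dimension can be far below both $R^2/\gamma^2$ and $\dim H$. Blanchard, Bousquet and Massart [3] and Sabato, Srebro and Tishby [12] exploit such structure through the spectrum, but their bounds concern soft margins and margin-error minimization and do not settle the question. In the other direction, the logarithmic lower bound of Grønlund, Kamma and Larsen [6] for separable data exhibits some bad classifier of large margin, which need not be the one of maximal margin.

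Here we answer the question for the expected error, on arbitrary domains and at the scale $\gamma$ itself. The factor lost in the worst case is

$$\Lambda=\min\left\{\log\frac{en}{d},\ \ \log\log\Big(e^e+\frac{R^2}{d\gamma^2}\Big)\right\}. \tag{1}$$

Thus on a bounded domain the logarithms of $n$ can be removed, and what remains is a double logarithm of the ratio between the classical quantity $R^2/\gamma^2$ and the true dimension. This remainder cannot be removed (Theorem 1). It disappears when the fat-shattering function grows like a power of $1/\gamma$ or of $\log(1/\gamma)$, but there is a compact domain on which the loss is unbounded (Corollary 1). Finally, if the right-hand sides $1$ in the constraints of the machine are replaced by independent uniform variables in $[1,2]$, then the expected error is at most $(36d+16)/(n+1)$ on every domain (Theorem 2). This rule needs no knowledge of the domain or the margin. All our bounds concern separable data and the expected error. We do not prove high-probability forms like those of [4, 7].

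Several ingredients are borrowed. The preliminary Lemma 1 is a distribution-free relative of the margin-adapted dimension of [12]; see also Mendelson and Schechtman [10] for shattering on general convex domains. Its proof combines random signs with Sauer's lemma, as Elton [5] does. The main upper bound starts from the multiplier inequality behind the span bound of [17], sorts the multipliers into doubly exponential ranges, and applies in each range the trace estimate for rank discussed by Alon [1]. The logarithmic bound is a double-sample argument with a covering in the manner of Zhang [18]. The lower bound builds a binary tree of ever stiffer constraints in the plane. Perturbing a program to destroy such delicate configurations is in the spirit of the smoothed analysis of Spielman and Teng [15].

**Definition.** Let $H$ be a real, separable, infinite-dimensional Hilbert space and let $X\subset H$ be nonempty. For an affine function $f(x)=w\cdot x+c$ we write $\nabla f=w$ and $|f|=|w|$. A finite set $A\subset X$ is *$\gamma$-shattered* if for every $b\in\{-1,1\}^A$ there is an affine $f_b$ with $|f_b|\le1/\gamma$ and $b_af_b(a)\ge1$ for all $a\in A$. The supremum of the sizes of such sets is $\mathrm{fat}_X(\gamma)$.

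A distribution $P$ on $X\times\{-1,1\}$ has *margin $\gamma$* if there is an affine $f^*$ with $|f^*|\le1/\gamma$ and $yf^*(x)\ge1$ almost surely. We use the same term for samples. Given such a sample $S=((x_i,y_i))_{i\le n}$, the *support vector machine* returns the affine function $f_S$ which minimizes $|f|$ subject to $y_if(x_i)\ge1$ for all $i$. If only one label $y$ occurs, we take $f_S\equiv y$. We put

$$e_X(n,\gamma)=\sup_P\ \mathbb E_{S\sim P^n}\,P\{(x,y):yf_S(x)\le0\},$$

the supremum being over distributions with margin $\gamma$.

The usual definition of fat-shattering allows a separate threshold at each point. Passing from $f_b$ to $(f_b-f_{-b})/2$ removes the thresholds, so $\mathrm{fat}_X$ is both the fat-shattering and the level fat-shattering function of the affine functions with $|f|\le 1$. It is non-increasing and at least $1$.

We recall the standard lower bound. Suppose that $d\le n$ points are $\gamma$-shattered. Label them at random, give $d-1$ of them mass $1/(2n)$ each, and put the remaining mass on the last. Each light point is unseen with probability at least $1/2$. Hence every learning rule, randomized or not, has expected error at least

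$$\frac{d-1}{8n} \tag{2}$$

for some distribution with margin $\gamma$.

Two published results will be used. Sauer's lemma [13] says that a family of subsets of an $N$-set with VC dimension at most $D$ has at most $\sum_{i\le D}\binom Ni$ members, and this is at most $(eN/D)^D$ when $N\ge D$. By [8, Lemma 1], the sets $\{g\ge0\}$, with $g$ in an affine space of functions of dimension $D$, have VC dimension at most $D$.

The main result is the following.

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ with the following properties. Let $R,\gamma>0$, let $1\le d\le n$ be integers, and let $\Lambda$ be given by (1).*

*(i) If $X$ lies in a ball of radius $R$ and $\mathrm{fat}_X(\gamma)\le d$, then*
$$e_X(n,\gamma)\le C_1\frac{d\Lambda}{n}.$$

*(ii) If $10\le d\le R^2/\gamma^2$, then there is a finite set $X$ in a ball of radius $R$ with $\mathrm{fat}_X(\gamma)\le d$ and*
$$e_X(n,\gamma)\ge C_2\frac{d\Lambda}{n}.$$

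**Proof.** We begin with the optimality conditions, allowing general right-hand sides for later use. Take a sample with margin $\gamma$ in which both labels occur, and numbers $t_i>0$. The minimum of $|f|$ subject to $y_if(x_i)\ge t_i$ is attained. A feasible $f$ is a minimizer if and only if there are multipliers $\alpha_i\ge0$, vanishing unless the $i$th constraint is tight, with

$$\nabla f=\sum_i\alpha_iy_ix_i,\qquad \sum_i\alpha_iy_i=0. \tag{3}$$

It follows that

$$\nabla f\cdot\nabla g=\sum_i\alpha_iy_ig(x_i)\quad\text{for every affine }g. \tag{4}$$

Since $\nabla f\ne0$, each label carries a positive multiplier. The minimizer is therefore unique: its gradient is fixed by strict convexity, and its constant term by tight constraints of both labels. In particular, deleting an example with $\alpha_i=0$ does not change it. The function $(\max_i t_i)f^*$ is feasible, so (4) with $g=f^*$ gives

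$$\sum_i\alpha_i\le\frac{|f|}{\gamma}\le\frac{\max_it_i}{\gamma^2}. \tag{5}$$

We next relate the fat-shattering function to approximation by affine subspaces. The barycentric coordinates of an affinely independent set are regarded as affine functions on $H$, by composing them with the orthogonal projection onto its affine hull.

**Lemma 1.** *Let $d$ be an integer with $\mathrm{fat}_X(\gamma)\le d$.*

*(a) If $x_1,\dots,x_{2d+1}\in X$ and affine functions $h_i$ satisfy $h_i(x_j)=\delta_{ij}$, then $\sum_i|h_i|^2>1/(2\gamma^2)$.*

*(b) If $X$ is bounded, then it lies within distance $\gamma\sqrt{7d}$ of an affine subspace of dimension at most $2d-1$.*

*Conversely, if any set $X$ lies within distance $r$ of an affine subspace of dimension $k$, then*

$$\mathrm{fat}_X(\gamma)\le2(k+1)+\frac{r^2}{\gamma^2}. \tag{6}$$

**Proof.** Suppose that (a) fails. For uniform random signs $b_i$ we have $\mathbb E|\sum b_ih_i|^2\le1/(2\gamma^2)$. So $|\sum b_ih_i|\le1/\gamma$ for more than $2^{2d}=\sum_{i\le d}\binom{2d+1}{i}$ sign vectors. The function $\sum b_ih_i$ takes the value $b_j$ at $x_j$. By Sauer's lemma some $d+1$ of the points are $\gamma$-shattered, a contradiction.

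For (b) we may assume that $X$ contains $2d+1$ affinely independent points. Choose them so that the volume of their simplex is at least $\sqrt{6/7}$ times the supremum of such volumes, and let $h_i$ be their barycentric coordinates. The distance from $x_i$ to the affine hull $V_i$ of the other points is $1/|h_i|$. By (a), for some $i$ this is less than $\gamma\sqrt{4d+2}\le\gamma\sqrt{6d}$. Replacing $x_i$ by any $x\in X$ and comparing volumes gives $\mathrm{dist}(x,V_i)\le\gamma\sqrt{7d}$.

For (6), let $x_1,\dots,x_m$ be $\gamma$-shattered, with $m>k+1$. Let $\pi$ be the orthogonal projection onto the affine subspace and put $p_i=x_i-\pi x_i$. The vectors $z\in\mathbb R^m$ with $\sum z_i=0$ and $\sum z_i\pi x_i=0$ form a subspace $N$ of dimension at least $m-k-1$. Realizing the signs of $z\in N$ by an affine function shows that

$$\gamma\sum|z_i|\le\Big|\sum z_ip_i\Big|.$$

Let $z$ be the orthogonal projection onto $N$ of a uniform sign vector $b$. Then $\mathbb E\sum|z_i|\ge\mathbb E\,b\cdot z=\dim N$, while $\mathbb E|\sum z_ip_i|^2\le\sum|p_i|^2\le mr^2$. Hence $(m-k-1)^2\le mr^2/\gamma^2$, which implies (6). □

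In particular, the fat-shattering function of a bounded set is finite. The double logarithm comes from the next lemma.

**Lemma 2.** *Let $X$ lie in a ball of radius $R$ and let $\mathrm{fat}_X(\gamma)\le d$. Put $\gamma_j=2^{2^j}\gamma$, and let $J$ be the set of integers $j\ge0$ with $(\gamma_j/\gamma)^4\le R^2/(d\gamma^2)$. Then, for all $n\ge1$,*

$$(n+1)\,e_X(n,\gamma)\le448\,d+32\sum_{j\in J}\mathrm{fat}_X(\gamma_j), \tag{7}$$

$$(n+1)\,e_X(n,\gamma)\le27\,\mathrm{fat}_X(\gamma^2/R). \tag{8}$$

**Proof.** Let $T$ be a sample of size $n+1$ with margin $\gamma$. Let $f=f_T$, and let $f_i$ be the output of the machine when the $i$th example is deleted. Call $i$ an *error* if $y_if_i(x_i)\le0$. By exchangeability it suffices to bound the number of errors by the right-hand sides of (7) and (8). If only one label occurs there are no errors, so assume that both occur, and fix multipliers $\alpha_j$ for $f$.

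Let $i$ be an error. Then $\alpha_i>0$, and so $y_if(x_i)=1$. Put $g=f-f_i$ and $a=y_ig(x_i)\ge1$. If $j\ne i$ and $\alpha_j>0$, then $y_jg(x_j)=1-y_jf_i(x_j)\le0$. Since $f$ is feasible for the problem solved by $f_i$, we have $\nabla f_i\cdot\nabla g\ge0$. Therefore (4) gives

$$|g|^2\le\nabla f\cdot\nabla g=\alpha_ia-\sum_{j\ne i}\alpha_j|g(x_j)|.$$

The affine function $h_i=y_ig/a$ thus satisfies

$$h_i(x_i)=1,\qquad|h_i|^2\le\alpha_i,\qquad\sum_{j\ne i}\alpha_j|h_i(x_j)|\le\alpha_i. \tag{9}$$

Moreover $f_i$ has a tight constraint $j$ with $y_j=-y_i$, also in the case where $f_i$ is constant. For this $j$ we have $y_jg(x_j)\ge0$, that is, $h_i(x_j)\le0$. Hence $|h_i|\ge1/(2R)$, and

$$\alpha_i\ge\frac1{4R^2}. \tag{10}$$

Suppose now that $X$ lies within distance $r$ of an affine subspace of dimension $k$, and that $a_-,a_+>0$. We claim that

$$2ra_+\le\sqrt{a_-}\quad\Longrightarrow\quad\#\{\text{errors } i:\ a_-\le\alpha_i\le a_+\}\le8(k+1). \tag{11}$$

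Let there be $m$ such errors, and consider the $m\times m$ matrix

$$M_{ji}=\frac{\alpha_j}{\alpha_i}h_i(x_j)$$

indexed by them. By (9) its diagonal entries are $1$, and the absolute values of the off-diagonal entries in each column sum to at most $1$. So its Hilbert–Schmidt norm is at most $\sqrt{2m}$. Write $x_j=\pi x_j+p_j$ as before. Then $M=M'+M''$, where

$$M'_{ji}=\frac{\alpha_j}{\alpha_i}h_i(\pi x_j),\qquad M''_{ji}=(\alpha_jp_j)\cdot\frac{\nabla h_i}{\alpha_i}.$$

The matrix $M'$ has rank at most $k+1$. By (9), the trace norm of $M''$ is at most

$$\Big(\sum_j\alpha_j^2|p_j|^2\Big)^{1/2}\Big(\sum_i\frac1{\alpha_i}\Big)^{1/2}\le\frac{m\,ra_+}{\sqrt{a_-}}\le\frac m2.$$

If $\Pi$ is the orthogonal projection onto the column space of $M'$, then

$$m=\operatorname{tr}M=\operatorname{tr}(\Pi M)+\operatorname{tr}\big((I-\Pi)M''\big)\le\sqrt{2m(k+1)}+\frac m2.$$

This proves (11).

To obtain (7), put $r_0=\gamma\sqrt{7d}$ and $\beta_i=4r_0^2\alpha_i$. By (5), $\sum\beta_i\le28d$, so at most $448d$ indices have $\beta_i>1/16$. Every other error has $\beta_i\in[s^8,s^4]$, where $s=2^{-2^j}$ for some $j\ge0$. By (10) we have $s^4\ge r_0^2/R^2$, so $j\in J$. Lemma 1(b) at scale $\gamma_j$ places $X$ within distance $r_0/s$ of an affine subspace of dimension at most $2\,\mathrm{fat}_X(\gamma_j)-1$. For this subspace and a range $\beta_-\le\beta_i\le\beta_+$, the hypothesis of (11) reads $\beta_+^2\le s^2\beta_-$. It holds for both $[s^8,s^6]$ and $[s^6,s^4]$. Thus each $j\in J$ accounts for at most $32\,\mathrm{fat}_X(\gamma_j)$ errors, and (7) follows.

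To obtain (8), put $d'=\mathrm{fat}_X(\gamma^2/R)$. Lemma 1(b) provides a subspace with $k+1\le2d'$ and $r=\sqrt{7d'}\,\gamma^2/R$. Take $a_-=1/(4R^2)$ and $a_+=1/(4Rr)$. By (10) and (11), at most $16d'$ errors have $\alpha_i\le a_+$. By (5), at most $4\sqrt{7d'}\le11d'$ have $\alpha_i>a_+$. □

The other term in $\Lambda$ does not depend on the margin being maximal.

**Lemma 3.** *If $X$ is bounded and $\mathrm{fat}_X(\gamma)\le d\le n$, then $e_X(n,\gamma)\le C(d/n)\log(en/d)$ for an absolute constant $C$.*

**Proof.** Fix a sample of size $2n$ with margin $\gamma$. Use the subspace of Lemma 1(b) to write $x_i=\pi x_i+p_i$, with $|p_i|\le r=\gamma\sqrt{7d}$. Let $f$ be affine with gradient $w$, where $|w|\le1/\gamma$.

Start from $v=0$. As long as $|(w-v)\cdot p_i|>1/4$ for some $i$, add $\pm p_i/(4r^2)$ to $v$, with the sign of $(w-v)\cdot p_i$. Each step lowers $|w-v|^2$ by at least $1/(16r^2)$, so there are at most $112d$ steps. The final $v$ therefore lies in a set of at most $\binom{4n+112d}{112d}\le(2en/d)^{112d}$ vectors, which does not depend on $f$. The set

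$$D=\{i:\ y_i(f(\pi x_i)+v\cdot p_i)\le1/2\}$$

contains every $i$ with $y_if(x_i)\le0$ and no $i$ with $y_if(x_i)\ge1$. For fixed $v$ these sets have VC dimension at most $2d$, by [8, Lemma 1]. Hence, as $f$ varies, the number $K$ of sets $D$ is at most $(2en/d)^{114d}$.

Split the sample at random into a training half and a test half. A fixed set of at least $m$ indices misses the training half with probability at most $2^{-m}$. So the expected number of mistakes of the machine on the test half is at most

$$\sum_{m\ge1}\min(1,K2^{-m})\le\log_2K+2.$$

Averaging over the sample and dividing by $n$ proves the lemma. □

Since $|J|\le2\log\log(e^e+R^2/(d\gamma^2))$, part (i) follows from (7) and Lemma 3.

We turn to part (ii). An example with a coordinate of its own can have its constraint repaired at quadratic cost, and so acts on the remaining coordinates like a one-sided spring. We first arrange such springs in the plane. Write $s_+=\max(s,0)$ and $u^*=(1,0)$. Given a set $Q$ of binary words of length less than $L$, define the word $\omega$ of length $L$ by letting $\omega_{j+1}=1$ exactly when $\omega_1\cdots\omega_j\in Q$. The $L$ proper prefixes of $\omega$, including the empty word, form the *path* of $Q$.

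**Lemma 4.** *For every $L\ge1$ there are affine functions $\ell^0_\nu,\ell^1_\nu$ on $\mathbb R^2$, indexed by the binary words $\nu$ of length less than $L$, with the following properties.*

*(a) Each of these functions $\ell$ satisfies $\ell(u^*)\le-1$ and $2+|\ell(0)|+|\nabla\ell|\le16^{17^L}$.*

*(b) For every $Q$, the minimizer $u$ of*

$$\frac12|u|^2+\frac12\sum_\nu\ell^0_\nu(u)_+^2+\frac12\sum_{\nu\in Q}\ell^1_\nu(u)_+^2 \tag{12}$$

*satisfies $\ell^1_\nu(u)\ge2$ whenever $\nu$ lies on the path of $Q$ and $\nu\notin Q$.*

**Proof.** Put $\varepsilon_j=16^{-17^j}$. For each word $\nu$ of length $j\le L$ we construct a function $G_\nu$ with minimizer $u_\nu$, a set $W_\nu$ and a unit vector $a_\nu$. Let $D_\nu$ be the closed disc of radius $\varepsilon_j$ about $u_\nu$. The sets $D_\nu$ and $W_\nu$ will lie in the closed unit disc, $G_\nu-\frac12|u|^2$ will be convex, and we shall have

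$$\nabla G_\nu\text{ is }\varepsilon_j^{-1}\text{-Lipschitz},\qquad a_\nu\cdot(z-u_\nu)\ge\varepsilon_j\quad\text{for }z\in W_\nu. \tag{13}$$

For the empty word take $G=\frac12|u|^2$, $W=\{u^*\}$ and $a=u^*$.

Suppose that $\nu$ has length $j<L$ and has been treated. Write $\varepsilon=\varepsilon_j\le1/16$ and $a=a_\nu$, and let $b$ be a unit vector orthogonal to $a$. Define $u_{\nu0}$ and $u_{\nu1}$ by

$$\nabla G_\nu(u_{\nu0})=\varepsilon^2a,\qquad u_{\nu1}=u_{\nu0}+\varepsilon^5b+\varepsilon^7a.$$

By strong convexity $u_{\nu0}$ exists and lies within $\varepsilon^2$ of $u_\nu$. For $s\in\{0,1\}$ put $g_s=\nabla G_\nu(u_{\nu s})$. Then

$$|u_{\nu s}-u_\nu|\le2\varepsilon^2,\qquad|g_s-\varepsilon^2a|\le2\varepsilon^4. \tag{14}$$

Since $\varepsilon_{j+1}=\varepsilon^{17}$, it follows that $D_{\nu s}\subset D_\nu$. Now set

$$\ell^s_\nu(u)=\varepsilon^{10}-\varepsilon^{-10}g_s\cdot(u-u_{\nu s}),$$

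$$G_{\nu0}=G_\nu+\tfrac12(\ell^0_\nu)_+^2,\qquad G_{\nu1}=G_{\nu0}+\tfrac12(\ell^1_\nu)_+^2,$$

$$W_{\nu0}=W_\nu\cup D_{\nu1},\qquad W_{\nu1}=W_\nu\cup D_{\nu0}.$$

Note that $|\nabla\ell^s_\nu|\le2\varepsilon^{-8}$ and $|\ell^s_\nu(0)|\le1+2\varepsilon^{-8}$, which gives the second inequality in (a).

The gradient of $\frac12(\ell^s_\nu)_+^2$ at $u_{\nu s}$ is $-g_s$. By monotonicity of $\nabla G_\nu$,

$$g_1\cdot(u_{\nu1}-u_{\nu0})\ge g_0\cdot(u_{\nu1}-u_{\nu0})=\varepsilon^9.$$

Hence $\ell^0_\nu(u_{\nu1})<0$, so $u_{\nu s}$ minimizes $G_{\nu s}$ for both values of $s$. Also $\ell^1_\nu(u_{\nu0})\ge1/\varepsilon$, and therefore

$$\ell^1_\nu\ge\varepsilon^{-1}-2\varepsilon^9\ge2\quad\text{on }D_{\nu0}. \tag{15}$$

For $z\in W_\nu$ we have $|z-u_{\nu s}|\le2$, so (13) and (14) give $g_s\cdot(z-u_{\nu s})\ge\varepsilon^3-6\varepsilon^4\ge\varepsilon^3/2$. Consequently

$$\ell^s_\nu\le-1\quad\text{on }W_\nu. \tag{16}$$

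As $u^*\in W_\nu$, this completes (a).

We check (13) for the two new words. The Lipschitz constant of $\nabla G_{\nu s}$ is at most $\varepsilon^{-1}+8\varepsilon^{-16}\le\varepsilon^{-17}$. Put $a'=a+(-1)^s(\varepsilon/8)b$, so that $|a'|\le2$. For $z\in W_\nu$,

$$a'\cdot(z-u_{\nu s})\ge\varepsilon-2\varepsilon^2-\varepsilon/4\ge2\varepsilon^{17}.$$

For $z$ in the disc that was added to form $W_{\nu s}$,

$$a'\cdot(z-u_{\nu s})\ge\varepsilon^6/8-\varepsilon^7-2\varepsilon^{17}\ge2\varepsilon^{17}.$$

So $a_{\nu s}=a'/|a'|$ satisfies (13), and the construction is complete.

Given $Q$, let $\omega$ be the word that defines its path. The term $\frac12|u|^2$ and the terms of (12) belonging to words on the path add up to $G_\omega$. If $\nu$ is off the path, take its shortest prefix that is not a prefix of $\omega$ and change the last letter. This gives a prefix $\mu$ of $\omega$ with $u_\omega\in D_\mu\subset W_\nu$. By (16), the terms belonging to $\nu$ vanish at $u_\omega$. Since they are nonnegative, $u_\omega$ minimizes (12). Finally, if $\nu$ is on the path and not in $Q$, then $u_\omega\in D_{\nu0}$, and (15) gives (b). □

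We now realize $m$ copies of this system in a support vector machine. By scaling we may take $\gamma^2=1/2$. Let $\mathcal L$ be the indexed family of Lemma 4. In $H$ choose a unit vector $e_0$, linear isometries $\iota_1,\dots,\iota_m$ of $\mathbb R^2$ into $H$, and unit vectors $e_{k,\ell}$ for $k\le m$ and $\ell\in\mathcal L$, with all these vectors and planes mutually orthogonal. Let $X$ consist of the two *anchors* $\pm e_0$, labelled $\pm1$, and the points

$$x_{k,\ell}=(1-\ell(0))\,e_0+\sqrt m\,\big(e_{k,\ell}-\iota_k\nabla\ell\big),$$

all labelled $+1$. For $u_k\in\mathbb R^2$ and $v_{k,\ell}\in\mathbb R$, consider

$$w=e_0+\frac1{\sqrt m}\Big(\sum_k\iota_ku_k+\sum_{k,\ell}v_{k,\ell}\,e_{k,\ell}\Big),\qquad\text{for which}\quad w\cdot x_{k,\ell}=1-\ell(u_k)+v_{k,\ell}. \tag{17}$$

The choice $u_k=u^*$, $v_{k,\ell}=0$ has $|w|^2=2$ and shows that the labelling has margin $\gamma$. The set $X$ lies in the ball of radius $\sqrt m\,16^{17^L}$ about the origin. It also lies within distance $\sqrt m$ of a linear subspace of dimension $2m+1$, so (6) gives

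$$\mathrm{fat}_X(\gamma)\le6m+4. \tag{18}$$

Suppose that a sample $S$ contains both anchors, and let $\mathcal L_k$ be the set of $\ell$ for which $x_{k,\ell}$ occurs in $S$. Let $u_k$ minimize $\frac12|u|^2+\frac12\sum_{\ell\in\mathcal L_k}\ell(u)_+^2$. Put $v_{k,\ell}=\ell(u_k)_+$ for $\ell\in\mathcal L_k$, and $v_{k,\ell}=0$ otherwise. We claim that $f_S(x)=w\cdot x$, with $w$ given by (17).

This function is feasible, and it is tight at the anchors and wherever $v_{k,\ell}>0$. Give one occurrence of $x_{k,\ell}$ the multiplier $v_{k,\ell}/m$. Put

$$\sigma=\frac1m\sum_{k,\ell}v_{k,\ell},\qquad\tau=\frac1m\sum_{k,\ell}v_{k,\ell}\,\ell(0),$$

and give one occurrence each of $e_0$ and $-e_0$ the multipliers $(1+\tau)/2-\sigma$ and $(1+\tau)/2$, respectively. Since $u_k=-\sum_\ell v_{k,\ell}\nabla\ell$, equations (3) hold. The same identity shows that for every $z\in\mathbb R^2$,

$$\sum_\ell v_{k,\ell}\,\ell(z)=\sum_\ell v_{k,\ell}^2+|u_k|^2-u_k\cdot z.$$

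Taking $z=0$ gives $\tau\ge0$. Taking $z=u^*$ and using Lemma 4(a) gives $\sum_\ell v_{k,\ell}\le|u_k|-|u_k|^2\le1/4$, so $\sigma\le1/4$. All the multipliers are therefore nonnegative, and the claim follows.

Now let $n\ge8^{L+1}m$. Call the points $x_{k,\ell^1_\nu}$ *light* and give each of them mass $q=1/(4n)$. Their total mass is at most $1/2$. Spread the remaining mass evenly over the other points, which we call *heavy*. Each heavy point has mass at least $1/(2^{L+2}m)$.

Fix $k$. The probability that the sample misses an anchor or a heavy point of the $k$th copy is at most $(2^L+1)\exp(-2\cdot4^L)\le1/4$. Let $Q$ be the set of words whose light point in the $k$th copy occurs in the sample. Let $\nu$ be a word of length $j<L$. Whether $\nu$ is on the path of $Q$ is determined by the positions in the sample of the $j$ light points belonging to its proper prefixes. Given these positions, the light point of $\nu$ is absent with probability at least

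$$\Big(1-\frac q{1-jq}\Big)^n\ge(1-2q)^n\ge\frac12.$$

So for each $j<L$, with probability at least $1/4$, the anchors and the heavy points of the $k$th copy are all present and the word of length $j$ on the path is not in $Q$. By Lemma 4(b) and (17), $f_S\le-1$ at the light point of that word. Summing over $j$ and $k$, we obtain

$$e_X(n,\gamma)\ge\frac{mL}{16n}. \tag{19}$$

It remains to choose the parameters. If $\Lambda\ge8$, take $m=\lfloor d/10\rfloor\ge d/20$ and $L=\lfloor\Lambda/4\rfloor\ge\Lambda/8$. Then (1) gives $8^{L+1}\le n/d$ and $256^{17^L}\le R^2/(d\gamma^2)$. Thus $n\ge8^{L+1}m$, the set $X$ lies in a ball of radius $R$, and (18) and (19) prove (ii). If $\Lambda<8$, let $X$ consist of $d$ orthogonal vectors of length $R$. They are $\gamma$-shattered because $d\le R^2/\gamma^2$, and (2) proves (ii). This establishes Theorem 1. □

We next consider a fixed domain as the margin varies.

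**Corollary 1.** *(a) Let $X$ lie in a ball of radius $R$, let $0<\gamma\le R$, and let $K,p>0$. Suppose that either*

$$\mathrm{fat}_X(\lambda\gamma)\le K\lambda^{-p}\,\mathrm{fat}_X(\gamma)\ \text{ for all }1\le\lambda\le R/\gamma,\qquad\text{or}\qquad\mathrm{fat}_X(\gamma^2/R)\le K\,\mathrm{fat}_X(\gamma).$$

*Then $e_X(n,\gamma)\le C\,\mathrm{fat}_X(\gamma)/n$ for all $n$, where $C$ depends only on $K$ and $p$.*

*(b) There is a compact set $X\subset H$ for which $n\,e_X(n,\gamma)/\mathrm{fat}_X(\gamma)$ is unbounded as a function of $(n,\gamma)$.*

**Proof.** Under the first hypothesis of (a), use (7) with $d=\mathrm{fat}_X(\gamma)$. For $j\in J$ we have $\gamma_j\le R$, so the sum in (7) is at most $Kd\sum_{j\ge0}2^{-p2^j}$. Under the second hypothesis, use (8).

For (b), let $X_L$ be the set constructed above with $m=1$. Put $s_0=1$ and choose $L_i$ and $s_i$ for $i\ge1$ as follows. Let $N_i$ be the number of points in $\bigcup_{1\le j<i}s_jX_{L_j}$ and put $L_i=i(2N_i+10)$. Take $0<s_i\le s_{i-1}/2$ so small that $s_iX_{L_i}$ lies within $s_{i-1}$ of the origin. The set

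$$X=\{0\}\cup\bigcup_{i\ge1}s_iX_{L_i}$$

is compact, and for each $i$ it lies within distance $s_i$ of a linear subspace of dimension at most $N_i+3$. At $\gamma=s_i/\sqrt2$, inequality (6) gives $\mathrm{fat}_X(\gamma)\le2N_i+10$, whereas (19) gives $n\,e_X(n,\gamma)\ge L_i/16$ for large $n$. The ratio is at least $i/16$. □

The first hypothesis of (a) holds uniformly in $\gamma$ when $\mathrm{fat}_X(\gamma)$ has order $\gamma^{-p}$ as $\gamma\to0$. The second holds when it has the order of a power of $\log(1/\gamma)$.

The lower bound depends on placing each constraint with great precision, and the learner can spoil this precision. Let $t_1,\dots,t_n$ be independent and uniform on $[1,2]$, and independent of the sample $S$. Let $f_{S,t}$ minimize $|f|$ subject to

$$y_if(x_i)\ge t_i,\qquad i=1,\dots,n,$$

with $f_{S,t}\equiv2y$ if only the label $y$ occurs. If $S$ has margin $\gamma$, then $f_{S,t}$ still separates it with margin $\gamma/2$.

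**Theorem 2.** *Let $X\subset H$ be any set, bounded or not, with $d=\mathrm{fat}_X(\gamma)<\infty$. For every distribution $P$ on $X\times\{-1,1\}$ with margin $\gamma$ and every $n\ge1$,*

$$\mathbb E_{S,t}\,P\{(x,y):yf_{S,t}(x)<1\}\le\frac{36d+16}{n+1}.$$

By (2), this is optimal up to an absolute constant on every domain with $2\le d\le n$.

**Proof.** Fix a sample $T$ of size $n+1$ with margin $\gamma$, and let $t$ be uniform on $[1,2]^{n+1}$. Let $F_i$ be the event that the solution $f_i$ obtained after deleting the $i$th example has $y_if_i(x_i)<1$. By exchangeability it suffices to show that $\sum_i\mathbb P(F_i)\le36d+16$. We may assume that both labels occur.

The function $\Phi(t)=\frac12|f_{T,t}|^2$ is convex on $(0,\infty)^{n+1}$ and non-decreasing in each variable. We compute its derivatives. Let $A$ be a set of at least two indices whose points are affinely independent, and let $h_i^A$, $i\in A$, be their barycentric coordinates. Put

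$$f^A_t=\sum_{i\in A}y_it_ih^A_i,\qquad\alpha^A_i(t)=y_i\nabla h^A_i\cdot\nabla f^A_t=\frac{\partial}{\partial t_i}\,\frac12|f^A_t|^2.$$

Then $f_t^A$ is the only affine function which takes the values $y_it_i$ at these points and whose gradient is parallel to their affine hull. It satisfies (3) with coefficients $\alpha^A_i(t)$. Each $\alpha^A_i$ is a linear form in $t$, and it is nonzero because $\partial\alpha_i^A/\partial t_i=|h^A_i|^2>0$.

Call $t$ *generic* if none of these forms vanishes at $t$, and no affine function takes the values $y_it_i$ on an affinely dependent subfamily of the $x_i$. The remaining $t$ lie in finitely many hyperplanes. Let $t$ be generic and let $A$ be the set of tight constraints of $f_{T,t}$. Its points are affinely independent. By (3) and (4), $f_{T,t}=f^A_t$ and $\alpha_i=\alpha^A_i(t)>0$ for $i\in A$. For $t'$ near $t$, the function $f^A_{t'}$ remains feasible and its multipliers remain positive, so it equals $f_{T,t'}$. Therefore, at generic points,

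$$\frac{\partial\Phi}{\partial t_i}=\alpha_i,\qquad\frac{\partial^2\Phi}{\partial t_i^2}=\begin{cases}|h^A_i|^2,&i\in A,\\0,&i\notin A.\end{cases} \tag{20}$$

If $\varphi$ is convex and non-decreasing on $(0,\infty)$, its almost everywhere defined derivatives satisfy

$$\int_1^{3/2}\varphi''\le\varphi'(3/2+)\le2\int_{3/2}^2\varphi'.$$

Apply this to each variable of $\Phi$, and put $B=\{i\in A:t_i\le3/2\}$. By Fubini's theorem, (20) and (5),

$$\mathbb E\sum_{i\in B}|h^A_i|^2\le2\,\mathbb E\sum_i\alpha_i\le\frac4{\gamma^2}. \tag{21}$$

Divide $B$ into groups of size $2d+1$, leaving at most $2d$ indices over. Lemma 1(a), applied to each group, yields

$$|B|\le2d+(4d+2)\gamma^2\sum_{i\in B}|h^A_i|^2.$$

With (21) this gives $\mathbb E|B|\le18d+8$.

On $F_i$ the $i$th constraint is tight, since otherwise deleting it would not change the solution. The event $F_i$ does not depend on $t_i$. Hence

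$$\mathbb P(F_i)=2\,\mathbb P(F_i\text{ and }t_i\le3/2)\le2\,\mathbb P(i\in B),$$

and summing over $i$ completes the proof. □
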